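# Adaptive Group Testing with General Correlation: Tight Bounds for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In group testing with general correlation, the infected set is a hyperedge drawn from a known but arbitrary distribution. Nikpey, Sarkar and Saeedi Bidokhti showed that about $3.42H+2\mu/\epsilon$ adaptive tests suffice in expectation, where $H$ is the entropy, $\mu$ is the expected number of infections and $\epsilon$ is the error probability. They also showed that $H$ and $\mu$ do not determine the optimum, and they asked for a tight lower bound.

We determine the zero-error optimum $L^*$ for every distribution, up to a factor $\log_2 3<1.585$ and one test:
$$\frac{H+\kappa}{\log_2 3}\le L^*\le H+\kappa+1 .$$
Here $\kappa\le\mu$ is the least expected number of *positive* results with which individual tests can identify the infected set. Both inequalities are sharp. We extend the characterization to worst-case testing and to testing with errors, evaluate $\kappa$ for several correlation structures, and give a polynomial-time version.

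## 1 Introduction

Group testing, introduced by Dorfman [Dor43], identifies the infected members of a population by testing pools. A pool is positive exactly when it contains an infected member. In epidemics and in network diagnosis, the states of different members are often strongly correlated. Nikpey, Sarkar and Saeedi Bidokhti [NSS24] captured arbitrary correlation by placing a probability distribution on the edges of a hypergraph. Their main result [NSS24, Theorem 4.11] is an adaptive algorithm with error probability $\epsilon$ and at most
$$\frac{2}{\log_2(3/2)}\,H+\frac{2\mu}{\epsilon} \tag{1}$$
tests in expectation.

This bound can be far from the truth. In [NSS24, Example 6.7] the optimum is much larger than $H$ and much smaller than $\mu$. That paper leaves two questions open: what is a tight lower bound, and is its algorithm optimal in general? We answer both.

Section 2 fixes the model. Section 3 presents our algorithm, and Section 4 analyzes it. Section 5 derives explicit bounds, and Section 6 proves the matching lower bound. Sections 7 and 8 treat errors and computation.

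### 1.1 Related Work

In the combinatorial setting, the infected set is an unknown edge of a hypergraph with edge set $E$ and edge size $d$. Gonen, Langberg and Sprintson [GLS22] use $O(\log|E|+d\log^2d)$ tests. Vorobyev [Vor22] uses $\log_2|E|+2\sqrt{d\log_2|E|}+O(d)$.

In the probabilistic setting, $O(H+\mu)$ tests suffice for independent nodes [LCH+14]. The closest earlier upper bound is due to Triesch [Tri96]: if every edge has at most $d$ nodes, an edge $e$ of probability $p(e)$ can be found with fewer than $\log_2(1/p(e))+d$ tests. Also, averaging the posterior mean in [NSS24, Lemma 4.1] already gives $O(H+\mu+1)$ tests with zero error. Our main point is therefore not the removal of $\epsilon$ from (1). All these bounds pay for the size of the infected set, and each can exceed the optimum exponentially.

Charging for only one of the two answers is an established idea. It appears as *auditing* in active learning [SSS13] and as *0-depth* in query complexity. Loff and Mukhopadhyay [LM19] (see also [KLMY20]) showed that the worst-case 0-depth of a Boolean function determines its AND-decision-tree depth up to a factor $\lceil\log_2(n+1)\rceil$. Our lower bound uses their simulation of a pool by individual queries. Our upper bound replaces their multiplicative loss by an additive entropy term, with coefficient one on both terms.

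### 1.2 Contributions

- In Section 4 we show that $H+\kappa+1$ tests suffice in expectation, with zero error, for every distribution (Theorem 4.4).
- In Section 5 we improve (1) to $(1-\epsilon)(H+\mu+1)$. We also compute $\kappa$ for cascades, connected outbreaks on trees and convex regions, where it can be far below $\mu$.
- In Section 6 we show that $(H+\kappa)/\log_23$ tests are necessary for every distribution (Theorem 6.1), and that all these constants are sharp. The algorithm of [NSS24] can need exponentially more tests than the optimum.
- In Section 7 we give matching bounds for algorithms that may err, up to constant factors in the number of tests and in the error probability.
- In Section 8 we give a polynomial-time algorithm within a factor $O(\log|E|)$ of optimal on every distribution. This order is best possible unless P = NP.

## 2 Problem Formulation

Let $G=(V,E)$ be a hypergraph on $n$ nodes, and let $p$ be a distribution on $E$ with $p(e)>0$ for all $e$. We assume $|E|\ge2$. A target edge $e^*\sim p$ is drawn, and its nodes are the infected ones. Logarithms are in base 2, and $h$ is the binary entropy function. We write
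$$H=\sum_e p(e)\log\frac1{p(e)},\qquad \mu=\mathbb E|e^*|,\qquad \mathbb E[Y;F]=\sum_{e\in F}p(e)Y(e).$$

**Testing.** A test is a set $T\subseteq V$. It is positive if $T\cap e^*\ne\emptyset$ and negative otherwise. Each test may depend on all earlier results. The number of tests performed is $L$.

**Objective.** Let $L^*_\epsilon$ be the infimum of $\mathbb E[L]$ over all algorithms, possibly randomized, that output $e^*$ with probability at least $1-\epsilon$. Put $L^*=L_0^*$. Running times are measured against an explicit list of the edges and their probabilities.

## 3 Adaptive Testing: Paying Only for Positive Results

### 3.1 Plans and the Parameter $\kappa$

We use "node" for a member of $V$ and "vertex" for a position in a tree.

**Definition 3.1.** A *plan* for a nonempty set $A\subseteq E$ is a binary tree $\tau$ whose leaves are the edges of $A$, each appearing once. Write $A_x$ for the set of leaves below a vertex $x$. Every internal vertex $x$ has a label $v(x)\in V$ and two children $x^+,x^-$. All edges of $A_{x^+}$ contain $v(x)$, and no edge of $A_{x^-}$ does.

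Let $k_\tau(e)$ be the number of positive steps $x\to x^+$ on the path from the root to $e$, and define
$$\kappa=\kappa(p)=\min_{\tau\text{ a plan for }E}\ \mathbb E[k_\tau(e^*)].$$

Any deterministic procedure that identifies $e^*$ by individual tests gives a plan, once we skip the tests whose results are already implied. Skipping does not increase the number of positive results. The labels along a path are distinct, so $k_\tau(e)\le|e|$ for every plan. In particular, $\kappa\le\mu$.

For nonempty $B\subseteq A$, the *restriction* $\tau|B$ is obtained by deleting the vertices with no leaf in $B$ and suppressing those left with one child. It is a plan for $B$, and for $e\in B$,
$$k_{\tau|B}(e)=\#\{x:\ e\in A_{x^+},\ B\cap A_{x^-}\neq\emptyset\}. \tag{2}$$
So a positive step at $x$ stops counting once all of $A_{x^-}$ has been ruled out.

### 3.2 Challenges and Ideas

A plan with few positive steps may have very many negative ones, and these must be pooled. Locating each positive step by ordinary binary search costs up to $\log n$ tests. Accepting any roughly balanced pool, as in [NSS24], can lose a constant fraction of a bit on every test.

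We count two kinds of progress: bits of information gained, and positive steps removed from (2). Before testing anything, the algorithm walks down a likely path of the plan. It collects the nodes it expects to be healthy in one pool, and lists the nodes it expects to be infected.

If the walk can be completed, the algorithm checks it. The pool is paid for by information, and each confirmed infection removes a positive step. If the walk gets stuck, a nearly balanced pool is available. The positive steps that this pool removes make up for its imbalance.

### 3.3 The Algorithm

Let $A$ be the set of edges consistent with the results so far. Let $q=p(\cdot\mid A)$ be the posterior, and let $\pi(T)=q(\{e:e\cap T\ne\emptyset\})$.

> **Algorithm 1.** *Input:* the distribution $p$ and a plan $\tau$ for $E$.
>
> While $|A|>1$, run the following *phase* on the plan $\tau|A$, and then update $A$.
>
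> 1. Let $x$ be the root, $U=\emptyset$, and $W$ the empty list.
> 2. While $x$ is not a leaf and $q(A_x)>1/2$:
>    - (a) If $q(A_{x^-})\le1/4$, append $x$ to $W$ and move to $x^+$.
>    - (b) Otherwise, if $\pi(U\cup\{v(x)\})\le1/2$, add $v(x)$ to $U$ and move to $x^-$.
>    - (c) Otherwise, **test** $U\cup\{v(x)\}$ and end the phase, skipping step 3.
> 3. **Test** $U$. If it is negative, **test** the labels of the vertices in $W$ individually and in order, stopping at the first negative result.
>
> Output the only edge of $A$.

**Example 3.2.** Take the edges $\{1,2,3\},\{1,5\},\{4,5\}$ with probabilities $0.3,0.2,0.5$, as in [NSS24]. Consider the plan that tests node 2 and, if it is healthy, node 1. It has $\mathbb E[k_\tau]=0.5$, whereas $\mu=2.3$. The first phase applies (b) twice and tests $\{1,2\}$. If this is positive, the second phase tests $\{2\}$ by (c).

## 4 Analysis

The upper bound rests on the following lemma.

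**Lemma 4.1.** For every plan $\tau$, Algorithm 1 always outputs $e^*$, runs in polynomial time, and satisfies
$$\mathbb E[L]\le H+\mathbb E[k_\tau(e^*)]+1 .$$
Moreover, on each target $e$ it performs at most $2.41\log\frac1{p(e)}+k_\tau(e)+1$ tests.

We analyze the two kinds of phase separately and then add up. Fix a phase that starts with candidate set $A$. Let $\ell$ be its number of tests and $B\ni e^*$ the candidate set at its end. Define
$$I=\log\frac1{q(B)},\qquad \Delta=k_{\tau|A}(e^*)-k_{\tau|B}(e^*),\qquad Z=\mathbf 1\{|B|=1\}.$$
All three are nonnegative, the second by (2).

**Lemma 4.2.** If the phase ends in step 3, then $B\ne A$ and $\ell\le I+\Delta+Z$ for every outcome.

*Proof.* Let $W=(x_1,\dots,x_m)$, and let $x$ be the last vertex of the walk. Rule (b) ensures $\pi(U)\le1/2$. Every negative step of the walk has its label in $U$, and its positive steps are taken at $x_1,\dots,x_m$. There are three cases.

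*The pool $U$ is positive.* Then $\ell=1$ and $q(B)=\pi(U)\le 1/2$, so $I\ge1$.

*The pool is negative, and $v(x_j)$ is the first negative individual test.* Then $\ell=j+1$. Every edge of $B$ follows the walk to $x_j$ and then moves to $x_j^-$. By rule (a), $q(B)\le1/4$, so $I\ge2$. For each $i<j$ we have $B\subseteq A_{x_i^+}$, so (2) gives $\Delta\ge j-1$.

*The pool is negative, and all $m$ individual tests are positive.* Then $\ell=m+1$ and $B\subseteq A_x$, so $\Delta\ge m$ by (2). The walk stopped because $x$ is a leaf or because $q(A_x)\le1/2$. Hence $Z=1$ or $I\ge1$.

In every case $q(B)\le1/2$ or $|B|=1$, so $B\ne A$. ∎

**Lemma 4.3.** If the phase ends in step 2(c), then $\ell=1$, both outcomes have $q(B)<3/4$, and $\mathbb E_q[I+\Delta]\ge1$.

*Proof.* Let $T=U\cup\{v(x)\}$, and let $\nu=1-\pi(T)$ be the probability of a negative result. Rule (b) failed, so $\nu<1/2$. Every edge of $A_{x^-}$ avoids $T$ and rule (a) failed, so $\nu\ge q(A_{x^-})>1/4$. Thus both outcomes have probability below $3/4$, and $\mathbb E_q[I]=h(\nu)$.

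If $e^*\in A_{x^+}$, the test is positive and rules out all of $A_{x^-}$. In that case $\Delta\ge1$ by (2). Therefore
$$\mathbb E_q[\Delta]\ge q(A_x)-q(A_{x^-})\ge\tfrac12-\nu .$$
The function $h(\nu)+\frac12-\nu$ is concave. It equals $1$ at $\nu=1/2$ and exceeds $1.06$ at $\nu=1/4$. So it is at least $1$ on $[1/4,1/2]$. ∎

*Proof of Lemma 4.1.* Every phase shrinks $A$ and keeps $e^*$ in it. So the algorithm outputs $e^*$ after fewer than $|E|$ phases, each of which takes polynomial time. Summed over the phases, the three quantities telescope:
$$\sum I=\log\frac1{p(e^*)},\qquad\sum\Delta=k_\tau(e^*),\qquad\sum Z=1 .$$

The kind of a phase is determined by $A$, before any of its tests. Given the history, the target has distribution $q$. Lemmas 4.2 and 4.3 therefore give $\mathbb E[\ell\mid\text{history}]\le\mathbb E[I+\Delta+Z\mid\text{history}]$ for each phase. Summing proves the first bound.

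The same lemmas give $\ell\le I/\log(4/3)+\Delta+Z$ for every outcome. Since $1/\log(4/3)<2.41$, summing proves the second bound. ∎

Taking an optimal plan gives our main upper bound.

**Theorem 4.4.** For every hypergraph and every distribution on its edges, some deterministic adaptive algorithm finds $e^*$ with zero error and
$$\mathbb E[L]\le H+\kappa+1 .$$

## 5 Recovering and Improving Earlier Bounds

**Corollary 5.1.** For every $\epsilon\in[0,1)$, a polynomial-time algorithm has error probability at most $\epsilon$ and $\mathbb E[L]\le(1-\epsilon)(H+\mu+1)$.

*Proof.* With probability $\epsilon$, perform no tests. Otherwise run Algorithm 1 with the plan that tests the nodes in a fixed order, and use $k_\tau(e)\le|e|$. ∎

This improves both coefficients of (1), and Section 6.2 shows that the new ones are optimal. The larger gains come from $\kappa$ itself.

**Structured outbreaks.** A *convex geometry* [EJ85] is an intersection-closed family $\mathcal C$ of subsets of $V$ that contains $\emptyset$ and $V$, in which every member other than $V$ can be enlarged to another member by adding one node. A node $v\in C$ is *extreme* in $C\in\mathcal C$ if $C\setminus\{v\}\in\mathcal C$. Let $\operatorname{ex}(C)$ be the number of extreme nodes.

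| Possible infected sets | Extreme nodes |
|---|---|
| All subsets of $V$ | All infected nodes |
| Initial segments of a line | The last infected node |
| Subtrees of a contact tree | The leaves of the outbreak |
| Sets closed under reachability in an acyclic digraph | The origins of the cascade |
| Points of $V\subset\mathbb R^d$ lying in a convex region | The vertices of their convex hull |

**Proposition 5.2.** If $E\subseteq\mathcal C$ for a convex geometry $\mathcal C$, then $\kappa\le\mathbb E[\operatorname{ex}(e^*)]$. Equality holds if $E=\mathcal C$.

*Proof.* First, if $C'\subsetneq C$ are members of $\mathcal C$, then some extreme node of $C$ lies outside $C'$. To see this, enlarge $C'$ to $V$ one node at a time and intersect the resulting chain with $C$. The last set different from $C$ is $C\setminus\{v\}$ with $v\notin C'$.

Now maintain a member $C\supseteq e^*$, starting from $V$, and test any untested extreme node $v$ of $C$. If $v$ is healthy, remove it from $C$. If it is infected, then $e^*\setminus\{v\}=e^*\cap(C\setminus\{v\})\in\mathcal C$, so $v$ is extreme in $e^*$. Once all extreme nodes of $C$ have tested positive, the first paragraph gives $e^*=C$. This proves the inequality.

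Suppose $E=\mathcal C$ and $v$ is extreme in $e$. In any plan, the paths to $e$ and $e\setminus\{v\}$ separate at a vertex labelled $v$. Hence $k_\tau(e)\ge\operatorname{ex}(e)$. ∎

For the nested edges of [NSS24, Example 6.6], this gives $H+2$ tests under any distribution, although $\mu$ may be of order $n$.

**When entropy alone suffices.** The standard example in which $H$ is a loose lower bound has exactly one healthy node [GLS22, NSS24]. Every such example must contain this pattern. Let $s$ be the largest integer for which there are nodes $v_1,\dots,v_s$ and edges $e_1,\dots,e_s$ with $v_i\notin e_j$ exactly when $i=j$. This is a one-sided relative of the star number [HY15].

**Proposition 5.3.** We have $\kappa\le\frac{s}{\log(s+1)}H+s$. In particular, $L^*=O(H+1)$ whenever $s$ is bounded.

*Proof.* Say that a node *splits* $A$ if it lies in some but not all edges of $A$. Given a candidate set $A$ with $|A|\ge2$, consider the sets $N_v=\{e\in A:v\notin e\}$ for the splitting nodes $v$. They cover every edge of $A$ except possibly the union $\bigcup A$.

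Choose a minimal subfamily with the same union. Each member covers an edge that no other member covers, so there are at most $s$ members. Order them greedily by newly covered mass. Test their nodes in this order until one is negative, and then recurse.

Suppose the $i$th test is the first negative one. By the greedy order, at most a fraction $1/i$ of the mass remains. The number of positive results was $i-1\le\frac{s}{\log(s+1)}\log i$, by concavity of the logarithm. If no test is negative, the target has been identified with at most $s$ further positive results. Summing over the recursion gives $k_\tau(e)\le\frac{s}{\log(s+1)}\log\frac1{p(e)}+s$. ∎

## 6 Lower Bound and Optimality

**Theorem 6.1.** For every hypergraph and every distribution on its edges,
$$\max\Big\{H,\ \kappa,\ \frac{H+\kappa}{\log3}\Big\}\le L^*\le H+\kappa+1 .$$

*Proof.* The upper bound is Theorem 4.4. A randomized zero-error algorithm is a mixture of deterministic zero-error algorithms, so consider a deterministic one. Let $L(e)$ be its number of tests on target $e$, and $P(e)$ its number of positive results.

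Following [LM19], replace each pool by individual tests of its members, stopping at the first positive one. This determines the result of the pool. It produces one positive result if the pool is positive and none otherwise. We obtain a plan with
$$k_\tau(e)\le P(e)\le L(e)\quad\text{for all }e. \tag{3}$$
Hence $\kappa\le\mathbb E[P]\le\mathbb E[L]$.

The result sequences of the edges form a prefix-free code, which gives $H\le\mathbb E[L]$. Now answer the tests by independent coins that are positive with probability $2/3$. The sequence of $e$ appears with probability $2^{P(e)}3^{-L(e)}$, so these numbers sum to at most one. By Gibbs' inequality,
$$H\le\mathbb E[L]\log3-\mathbb E[P]\le\mathbb E[L]\log3-\kappa .\qquad∎$$

In particular, $L^*=(1+o(1))(H+\kappa)$ whenever $H+\kappa\to\infty$ and one term is negligible compared with the other. The argument also applies to the combinatorial problem of [GLS22], one hypergraph at a time.

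**Corollary 6.2.** Let $\kappa_{\max}=\min_\tau\max_ek_\tau(e)$. The optimal worst-case number of tests of a deterministic algorithm lies between $\max\{\log|E|,\kappa_{\max}\}$ and $2.41\log|E|+\kappa_{\max}+1$.

*Proof.* The lower bound follows from counting and (3). The upper bound is the second part of Lemma 4.1 with $p$ uniform. ∎

### 6.1 When the Lower Bound Is Attained

Let the $n$ nodes be infected independently with probability $2/3$. Proposition 5.2 gives $\kappa=\mu=2n/3$, and $H=n(\log3-2/3)$. So $(H+\kappa)/\log3=n$, which individual testing achieves.

### 6.2 When the Upper Bound Is Attained

The additive $1$ is needed: a single node with vanishing infection probability has $L^*=1$ and $H+\kappa\to0$. The coefficients are also optimal, even when errors are allowed.

**Example 6.3.** Let $V$ be the disjoint union of $M$ and $N$, with $|M|=m\ge2$ and $|N|=2^a$. Each node of $M$ is healthy independently with probability $\eta=m^{-1/2}$. Independently, exactly one uniformly random node of $N$ is infected.

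Here $H=a+O(\sqrt m\log m)$ and $\mu=m-\sqrt m+1$. Removing a node of $M$ from an edge gives another edge, so $\mu-1\le\kappa\le\mu$, as in the proof of Proposition 5.2.

**Claim 6.4.** In Example 6.3, $L^*_\epsilon\ge(1-\epsilon)(a+m)-2\sqrt m-1$ for every $\epsilon\in[0,1)$.

*Proof.* Fix a deterministic algorithm, and let $F$ be the set of targets on which it is correct. On target $e$, let $L_1(e)$ count the tests that meet $e\cap M$, and let $L_2(e)$ count the others.

Let $D(e)$ be the set of nodes $v\in e\cap M$ such that no test of this run meets $e$ in exactly $\{v\}$. Then $L_1(e)\ge|e\cap M|-|D(e)|$. For $v\in D(e)$, the edge $e\setminus\{v\}$ gives the same results as $e$ and has probability at least $\eta p(e)$. Different edges of $F$ give different results, so the edges $e\setminus\{v\}$ with $e\in F$ and $v\in D(e)$ are all distinct. Hence $\mathbb E[|D|;F]\le1/\eta$, and
$$\mathbb E[L_1;F]\ge m\,p(F)-\eta m-1/\eta=m\,p(F)-2\sqrt m .$$

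Next fix $e\cap M$. The tests counted by $L_1$ are then forced to be positive. The results of the other tests form a prefix-free code for the edges of $F$ with this part in $M$. Kraft's inequality gives $\mathbb E[2^{a-L_2};F]\le1$. Since $y\le2^y$, we get $\mathbb E[L_2;F]\ge a\,p(F)-1$.

The sum of the two bounds is affine in $p(F)$. Averaging over the coins of a randomized algorithm completes the proof. ∎

Thus Theorem 4.4 and Corollary 5.1 are asymptotically exact on this family, for every fixed ratio $a/m$. With $m\sim2n/3$ and $a\sim n(\log3-2/3)$, it has asymptotically the same $H$, $\kappa$ and $\mu$ as the family of Section 6.1, while its optimum is larger by a factor tending to $\log3$. The gap in Theorem 6.1 is therefore inherent in these parameters.

### 6.3 When the Earlier Algorithm Is Far from Optimal

The algorithm of [NSS24] has a parameter $c\in(0,1/2)$. If every node is healthy with posterior probability below $c$, it switches permanently to individual tests. The variant used to prove (1) instead tests one random node of undetermined state and starts over, halting if it reaches $\mu/\epsilon$ positive results.

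**Claim 6.5.** For every fixed $c$, there are arbitrarily large hypergraphs with uniform $p$ on which both versions use $\Omega(|E|)$ tests in expectation, while $L^*\le\log|E|+O(1)$.

*Proof.* Fix an integer $t>2/c$ and let $m\to\infty$. Take disjoint groups $V_1,\dots,V_t$ of $m$ nodes each. For every node $v$ in these groups, add a separate set $Z_v$ of $m$ *decoy* nodes. For $v\in V_i$, let the edge $e_v$ contain all nodes except those of $(V_i\setminus\{v\})\cup Z_v$. Then $|E|=tm$.

Test the nodes of each group one at a time, moving to the next group after two positive results. The group with only one infected node reveals the target. So $\kappa\le2t$, and Theorem 4.4 gives the bound on $L^*$.

While at least half of the edges remain, each node is healthy with posterior probability at most $2/t<c$. The first version therefore uses only individual tests. Among the $m$ edges $e_v$ with $v\in V_i$, such a test separates at most one from the rest. So $\Omega(m)$ tests are needed on average, even if $i$ is known.

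For the variant, suppose that its individual tests so far were all positive tests of decoys, and that there were at most $m/2$ of them. Then at least $tm/2$ edges and $tm^2/2$ undetermined decoys remain. The next node tested is a non-decoy with probability at most $2/m$, and a healthy decoy with probability at most $2/(tm)\le1/m$. So this state persists for $\Omega(m)$ tests in expectation. The halting rule does not intervene, since $\mu\ge m$. ∎

## 7 Testing with Errors

An algorithm that may err can ignore a set of unlikely edges. Up to constants, this is all it can gain. For nonempty $F\subseteq E$, let $p_F=p(\cdot\mid F)$, regarded as a distribution with edge set $F$. Define
$$\Phi_\epsilon=\min_{F:\ p(F)\ge1-\epsilon}\ p(F)\big(H(p_F)+\kappa(p_F)\big).$$

**Theorem 7.1.** For every distribution and every $0<\epsilon<1/2$,
$$\frac{\Phi_{2\epsilon}}{2\log3}\le L^*_\epsilon\le2\Phi_{\epsilon/2}+2 .$$

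*Proof.* Take an algorithm with error at most $\epsilon$ and fix its coins. By Markov's inequality, with probability at least $1/2$ the resulting deterministic algorithm is correct on a set $F$ with $p(F)\ge1-2\epsilon$. It has zero error for $p_F$, so Theorem 6.1 gives $\mathbb E[L;F]\ge\Phi_{2\epsilon}/\log3$. This proves the lower bound.

For the upper bound, let $F$ attain $\Phi_{\epsilon/2}$ and put $K=\Phi_{\epsilon/2}+1$. The algorithm of Theorem 4.4 for $p_F$ satisfies $\mathbb E[L;F]\le K$. (If $|F|=1$, it needs no tests.) Abort it if it asks for more than $2K/\epsilon$ tests, or if the results contradict every edge of $F$.

The target lies outside $F$ with probability at most $\epsilon/2$. By Markov's inequality, it lies in $F$ and causes an abort with probability at most $\epsilon/2$. Targets in $F$ contribute at most $K$ to the expected number of tests, and the others contribute at most $(\epsilon/2)(2K/\epsilon)=K$. ∎

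## 8 Finding a Good Plan Efficiently

Algorithm 1 is efficient once a plan is given, but Theorem 4.4 uses an optimal plan. We now show that a greedy plan is nearly as good. The proof adapts the analysis of greedy decision trees [KPB99, LLM19] and the rounding of [GB09] to the case where only positive results are charged.

**Theorem 8.1.** For an absolute constant $C$, there is a deterministic polynomial-time zero-error algorithm with
$$\mathbb E[L]\le H+\min\{\mu,\ C(\kappa+1)\log|E|\}+1 .$$
In particular, $\mathbb E[L]=O(\log|E|)\cdot L^*$.

*Proof.* At a vertex with leaf set $B$, the *greedy plan* $\gamma$ tests a splitting node $v$ that maximizes $p(\{e\in B:v\notin e\})$. Call this maximum $g(B)$. Let $\lambda=\log(1/\min_ep(e))\ge1$. We first prove
$$\mathbb E[k_\gamma(e^*)]=O(\lambda(\kappa+1)). \tag{4}$$

Let $\tau^*$ be an optimal plan and write $k^*=k_{\tau^*}$. For $|B|\ge 2$, follow the all-positive path of $\tau^*|B$. Say it has length $r$ and ends at the edge $b$. Each of the $r$ negative subtrees along it has mass at most $g(B)$. Edges in the $i$th subtree have $k^*\ge i-1$, and $k^*(b)\ge r$. Call $B$ *dominated by $b$* if $b=\bigcup B$ and $p(b)>p(B)/2$.

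*Dominated vertices.* Here $g(B)\ge p(B\setminus\{b\})/k^*(b)$, and $b$ takes the positive step in $\gamma$. This step multiplies the mass of the other candidates by at most $1-1/k^*(b)$. That mass is at least $2^{-\lambda}$ at every internal vertex. So $b$ dominates at most $1+\lambda k^*(b)$ vertices of $\gamma$, each of mass below $2p(b)$. All dominated vertices together contribute at most $2+2\lambda\kappa$ to (4).

*Undominated vertices.* If $b\ne\bigcup B$, then $b$ avoids some splitting node, so $p(b)\le g(B)$. Otherwise $p(b)\le p(B)/2$. Also, $k^*(b)<j$ is possible only if $r<j$. Hence, for every integer $j\ge1$,
$$p(\{e\in B:k^*(e)<j\})\le j\,g(B)+p(B)/2 . \tag{5}$$

Divide the internal vertices of $\gamma$ into at most $\lambda+1$ layers, according to $2^{-i-1}<p(B)\le2^{-i}$. Each layer is a union of downward paths whose top vertices have disjoint leaf sets. Consider one such path, with top leaf set $A$. Put $\kappa_A=\mathbb E[k^*\mid A]$ and $j=\lfloor8\kappa_A\rfloor+1$.

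By Markov's inequality, the edges of $A$ with $k^*\ge j$ have mass at most $p(A)/8$. Every $B$ on the path has $p(B)>p(A)/2$. So (5) gives $g(B)>p(A)/(8j)$ whenever $B$ is undominated.

A positive step discards mass $g(B)$, so the path contains fewer than $4j$ positive steps from undominated vertices. An edge takes at most one more positive step when it leaves the path. The undominated vertices of the path thus contribute at most $4j\,p(A)\le(32\kappa_A+4)p(A)$. Each layer contributes at most $32\kappa+4$, which proves (4).

*Removing small probabilities.* Build the greedy plan for $p'(e)=(1-1/|E|)p(e)+|E|^{-2}$ instead of $p$. For $p'$ we have $\lambda\le2\log|E|$ and $p\le2p'$. Since $k^*<|E|$, we also have $\kappa(p')\le\kappa+1$. By (4), this plan has $O((\kappa+1)\log|E|)$ positive steps in expectation under $p$. Like every plan, it also has at most $\mu$.

Now run Algorithm 1 with this plan and the true $p$, and apply Lemma 4.1. The last assertion follows from $L^*\ge\max\{H,\kappa,1\}$. ∎

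**Remark 8.2.** Unless P = NP, no deterministic polynomial-time zero-error algorithm is always within a factor $o(\log|E|)$ of $L^*$. The reduction is the usual one for weighted decision trees [CPR+07].

Given a set cover instance with $n$ sets, let the nodes be the sets. Give the edge $V$ probability $1-1/(2n)$, and share the remaining mass among the edges $e_u=\{S:u\notin S\}$, one for each element $u$. A cover of size $z$ gives $L^*\le z+1$: test its members, and test every node if one of them is healthy.

Conversely, on target $V$ an algorithm must rule out every $e_u$. Choosing one node from each of its nonempty pools therefore gives a cover, of size at most $2\mathbb E[L]$. Finally, set cover on $N$ elements is NP-hard to approximate within $(1-\alpha)\ln N$ for every fixed $\alpha>0$ [DS14].

## 9 Conclusion and Future Work

For every correlated distribution, the zero-error adaptive optimum lies between $(H+\kappa)/\log3$ and $H+\kappa+1$, and neither end can be improved. The cost beyond entropy comes from the infections that must be confirmed individually. These can be far fewer than the infections that occur.

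Two questions remain. The first is whether a similar characterization holds for each distribution when tests are noisy. The second is which succinctly described distributions, whose supports may be exponentially large, allow a near-optimal plan to be found and executed in time polynomial in $n$.
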